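# Conservative Causal Inference with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conservative PC algorithm assumes only the part of the Faithfulness condition called Adjacency-Faithfulness, but it requires that there be no unmeasured common causes. We remove this requirement. We give an algorithm that is correct under the Markov and Adjacency-Faithfulness conditions alone, with arbitrary latent confounding and selection bias. It returns all adjacencies of the true maximal ancestral graph, a set of variables on which it suspends judgment, and the equivalence class of the true graph restricted to the other variables.

Suppose that the graph has $p$ vertices and degree at most $k$, and that all failures of Faithfulness can be blamed on $\tau$ variables. Without being told $k$ or $\tau$, the algorithm sets aside at most $\tau$ variables and runs in time $p^{2k+O(k^3\tau+1)}$. Under Faithfulness it therefore returns the output of FCI, in polynomial time for bounded degree. For Gaussian distributions, a further step lists exactly the equivalence classes compatible with the two conditions.

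We also show that exponential dependence on $\tau$ is unavoidable. With latent variables, deciding a single adjacency under Adjacency-Faithfulness can take $2^{\Omega(p)}$ tests, even in graphs of degree six.

## 1 MOTIVATION: FAITHFULNESS LOCALIZED

When some variables of a causal system are unmeasured, or are used to select the sample, the structure over the $p$ observed variables $V$ can be represented by a maximal ancestral graph (Richardson and Spirtes 2002). Such a graph has at most one edge between any two vertices, of type $\to$, $\leftrightarrow$ or $-$.

Call $u$ a *predecessor* of $v$ if $u\to v$ or $u-v$, and write $pr(v)$ for the set of predecessors of $v$. A set is *anterior* if it contains the predecessors of its members. The smallest anterior set containing $W$ is $ant(W)$, and its members are said to be anterior to $W$. A graph is *ancestral* if an edge between $u$ and $v$ has an arrowhead at $u$ exactly when $u\notin ant(v)$, and no endpoint of an undirected edge carries an arrowhead.

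An interior vertex of a path or walk is a *collider* if both of its edges there point into it, and a *non-collider* otherwise. A set $S\subseteq V\setminus\{a,c\}$ *separates* (m-separates) $a$ and $c$ if every path between them has a non-collider in $S$, or a collider that is neither in $S$ nor an ancestor of a member of $S$. An ancestral graph is *maximal*, or a MAG, if every non-adjacent pair has a separator. MAGs with the same separations are *equivalent*, and the edge marks common to an equivalence class form its partial ancestral graph (PAG).

We make two assumptions about the true MAG $M$.

**Causal Markov Condition**: Sets of variables that are separated by $S$ in $M$ are independent given $S$.

**Adjacency-Faithfulness Condition**: Two variables adjacent in $M$ are dependent given every set of other observed variables.

The standard Faithfulness condition is the full converse of the Markov condition. Ramsey, Spirtes and Zhang (2006) showed that, for DAGs, it can be weakened to Adjacency-Faithfulness at little cost. Their Conservative PC (CPC) algorithm is correct under the weaker condition, loses nothing when Faithfulness holds, and is polynomial for bounded degree. They proposed extending this to the FCI algorithm (Spirtes et al. 2000), which allows latent variables.

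Parts of such an extension are known. Colombo et al. (2012) added the conservative check to FCI, but that check can err under Adjacency-Faithfulness (Section 2). Zhalama et al. (2019) proved that the weakening loses no information about MAGs when Faithfulness holds, and implemented it with a general constraint solver. The FCI+ algorithm of Claassen et al. (2013) needs $O(p^{2k+4})$ tests for degree $k$, but assumes Faithfulness. The conservative algorithms of Spirtes and Zhang (2014) and Jahn et al. (2026) exclude latent confounders. We know of no polynomial algorithm for sparse MAGs that has the guarantees of CPC.

We use three known results. Write $M[B]$ for the subgraph induced on $B$, and $M-U$ for $M[V\setminus U]$. The *augmented graph* of a MAG joins two vertices when some path between them has no non-colliders.

**Proposition 1** (Richardson and Spirtes 2002; Koster 2002). *In a MAG $M$, the following are equivalent:*

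i. *$S$ separates $a$ and $c$;*

ii. *$S$ meets every path from $a$ to $c$ in the augmented graph of $M[ant(\{a,c\}\cup S)]$;*

iii. *no walk from $a$ to $c$ has all its colliders in $S$ and all its non-colliders outside $S$.*

Two consequences will be used often.

(A) If $S$ separates $a$ and $c$, so does every $T$ with $S\cap ant(a,c)\subseteq T\subseteq ant(a,c)\setminus\{a,c\}$.

(B) If $S$ separates $a,c\in B$ in $M$, then $S\cap B$ separates them in $M[B]$. In particular, $M[B]$ is a MAG. If $B$ is anterior, $M$ and $M[B]$ have the same separations within $B$.

Call a set $C$ *convex* if every non-adjacent pair in $C$ has a separator contained in $C$. The marginal MAG on such a set has no new edges, which gives the next fact.

**Proposition 2** (Richardson and Spirtes 2002, Theorem 4.18). *If $C$ is convex, $M$ and $M[C]$ have the same separations within $C$.*

**Proposition 3** (Zhang 2008). *From the skeleton of a MAG and any one separator for each non-adjacent pair, the FCI orientation procedure yields its PAG and an equivalent MAG in polynomial time. In particular, two MAGs with the same skeleton and a common separator for each non-adjacent pair are equivalent.*

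We measure departures from Faithfulness as follows.

**Definition 1 (Defect).** *A distribution is* **faithful off** *$U\subseteq V$ if, whenever $a,c\notin U$ are independent given $S$, the set $S\setminus U$ separates them in $M-U$. The* **defect** *$\tau$ is the smallest size of such a set $U$.*

Thus $\tau\le p$ always, and $\tau=0$ is Faithfulness. One coincidence can produce unfaithful independencies between many pairs, but it adds little to the defect.

**Proposition 4.** *Consider a linear Gaussian model on a MAG $M$ without undirected edges. Fix arbitrarily the coefficients of the directed edges into $U$ and the nonsingular error covariance of $U$. For almost all values of the other parameters, the distribution is faithful off $U$.*

*Proof.* Suppose $S\setminus U$ does not separate $a$ and $c$ in $M-U$. Choose parameters for $M-U$ that make the corresponding partial correlation nonzero. Set to zero the coefficients from $U$ to $V\setminus U$ and the error covariances between these two sets. Now multiply the errors outside $U$ by $\epsilon$.

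As $\epsilon\to0$, the variables in $U$ become independent of the rescaled variables outside $U$. So the partial correlation of $a$ and $c$ given $S$ has a nonzero limit. Its vanishing is therefore a nontrivial polynomial condition on the free parameters. $\square$

The defect will govern only the cost and the informativeness of our algorithm. Its correctness requires no bound on the defect or on the degree.

## 2 HOW THE LOCAL CHECK ERRS

Given an unshielded triple $\langle a,b,c\rangle$, CPC tests $a$ and $c$ against all subsets of the neighbors of $a$ and all subsets of the neighbors of $c$. It declares a collider if $b$ lies in none of the sets that give independence. In a DAG this is safe, because one of the tested sets is a true separator. In a MAG none need be.

Consider the following graph, which adds a vertex $b$ to a standard example (see Claassen et al. 2013):
$$a\leftarrow b\to c,\qquad a\leftrightarrow s\to c,\qquad a\leftarrow t\leftrightarrow c,\qquad s\leftarrow w\to t .$$
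The only separator of $a$ and $c$ is $\{b,s,t,w\}$, and $w$ is adjacent to neither of them.

Take a faithful linear Gaussian model on the graph without $b$. Then add $b$, with coefficients that cancel the covariance of $a$ and $c$. To secure Adjacency-Faithfulness, append to the two ends of each edge a fresh pair of correlated coordinates. This does not affect any independence between $a$ and $c$.

Now $a$ and $c$ are marginally independent. They are dependent given every subset of $\{b,s,t\}$ that contains $b$, since conditioning on $b$ restores the faithful model. The check finds no conflict and puts two false arrowheads at $b$.

A correct algorithm must therefore test distant, and possibly large, conditioning sets. FCI+ assembles these from separators found earlier. Without Faithfulness those separators may be accidental, and an accident can prevent the very test that would expose it. We need a safe way to assemble conditioning sets, and a way to know when enough have been tested.

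## 3 CONSERVATIVE FCI+

For each pair $u,v$ the algorithm keeps a list $L(u,v)$ of all sets found to make them independent. The pair is *split* if its list is nonempty.

To each split pair we assign a *core* $K(u,v)$. Given an assignment of cores, the *closure* $cl(W)$ is the smallest superset of $W$ that contains the core of each of its split pairs. The cores are the least solution of
$$K(u,v)=\bigcap_{S\in L(u,v)} cl(\{u,v\}\cup S).\tag{1}$$
They are computed by iterating (1) from empty cores. The iterates increase, so at most $p^3$ iterations are needed. We write $cl_{ac}$ for the closure in which the pair $\{a,c\}$ is not required to contribute its core.

Closing under separators is the idea of FCI+, and trusting only what all separators share is the idea of CPC. Equation (1) applies the two recursively.

A MAG $G$ on $V\setminus U$ *fits* the lists if $S\setminus U$ separates $u$ and $v$ in $G$ whenever $u,v\notin U$ and $S\in L(u,v)$.

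**CFCI+ Algorithm**

S1 Start with empty lists and $r=0$.

S2 **repeat**

> Compute the cores. For each pair $a,c$ and each $W\subseteq V$ with $|W|\le r$, test $a$ and $c$ given $W\setminus\{a,c\}$, and given $cl_{ac}(W\cup\{a,c\})\setminus\{a,c\}$. Add each set that gives independence to $L(a,c)$.

**until** a pass changes neither the split pairs nor their cores.

S3 Let $H$ be the graph of unsplit pairs, and let $\kappa$ be the larger of 2 and its maximum degree. For each $U$ with $2\kappa+\kappa^3|U|\le r$, apply the procedure of Proposition 3 to $H-U$, using $S\setminus U$ for one listed set $S$ per split pair. Abandon the attempt if it fails or exceeds its time bound. If it returns a MAG $G$ with skeleton $H-U$ that fits the lists, output $(H,U,G)$ and stop.

S4 Increase $r$ by one and return to S2.

The Markov and Adjacency-Faithfulness conditions, and the defect, make sense for any oracle that answers independence questions about pairs. The following theorem does not require the answers to come from a probability distribution.

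**Theorem 1 (Correctness of CFCI+).** *Suppose the oracle satisfies the Markov and Adjacency-Faithfulness conditions for a MAG $M$. Let $k$ be the larger of 2 and the maximum degree of $M$, and let $\tau$ be the defect. Then CFCI+ halts in time $p^{2k+(k^3+1)\tau+O(1)}$, and its output satisfies:*

i. *$H$ is the skeleton of $M$;*

ii. *$G$ is equivalent to $M-U$;*

iii. *$|U|\le\tau$.*

By (ii), every arrowhead and tail in the PAG of $G$ is present in the true MAG. Under Faithfulness $U$ is empty, and this PAG is the output of FCI.

The proof uses five lemmas. Call a non-adjacent pair *hard* if neither member is anterior to the other and neither lies on an undirected edge.

**Lemma 1.** *Let $a,c$ be non-adjacent in a MAG, and let $A=ant(a,c)$. If $c\in ant(a)$, then $pr(a)$ separates them. If neither is anterior to the other but the pair is not hard, then $\emptyset$ separates them. If the pair is hard, then $A\setminus\{a\}$ and $A\setminus\{c\}$ are anterior sets.*

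*Proof.* In the first case, every edge between $a$ and a member of $A$ has a tail at that member. So the neighbors of $a$ in the augmented graph on $A$ are exactly $pr(a)$.

In the second case, say $a$ lies on an undirected edge. Then $ant(a)$ is its undirected component, and every edge leaving this component has a tail there. Since $a\notin ant(c)$, the component neither meets $ant(c)$ nor has an edge to it.

In the third case, suppose $a$ is anterior to another vertex $v\in A$. If $v\in ant(c)$, then $a\in ant(c)$. If $v\in ant(a)$, then $a$ lies on an undirected edge. Both are excluded, and the same argument applies to $c$. $\square$

The next lemma is the MAG analogue of a familiar property of collapsible sets in undirected models (see Madigan and Mosurski 1990; Heng and Sun 2023).

**Lemma 2.** *A convex set $C$ in a MAG $M$ contains every inclusion-minimal separator of each of its non-adjacent pairs.*

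*Proof.* Let $Z$ be a minimal separator of $u,v\in C$, and let $A=ant(u,v)$. By (A), $Z\subseteq A$. Given $z\in Z$, take a shortest path from $u$ to $v$ that avoids $Z\setminus\{z\}$ in the augmented graph of $M[A]$. It is chordless and passes through $z$.

Suppose $z\notin C$. Let $x,y$ be the nearest members of $C$ on either side of $z$ along this path, and put $D=C\cap A$. Since $ant(D)=A$, the set $D\setminus\{x,y\}$ does not separate $x$ and $y$ in $M$. By Proposition 2 it does not separate them in $M[C]$, where $D$ is anterior. Hence $x$ and $y$ are adjacent in the augmented graph of $M[D]$, and so in that of $M[A]$. This is a chord, a contradiction. $\square$

An intersection of separators is usually not a separator. The recursion in (1) repairs this.

**Lemma 3.** *Let $N$ be a MAG on a subset of $V$. Suppose each non-adjacent pair of $N$ is split, and each set listed for it contains a separator of the pair in $N$. Then the core of each such pair contains a separator of the pair in $N$.*

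*Proof.* All graphical notions refer to $N$. Write $D_S=cl(\{u,v\}\cup S)$, so that $K(u,v)$ is the intersection of the sets $D_S$ over $S\in L(u,v)$.

First fix $u$ and put $A=ant(u)$. We claim that for every chordless path $v=x_0,\dots,x_\ell=u$ with $\ell\ge2$ in the augmented graph of $N[A]$,
$$x_{\ell-1}\in K(u,v).$$
We use induction on $\ell$. By (A) and Proposition 1, each $S\in L(u,v)$ contains some interior vertex $x_i$. Either $i=\ell-1$, or the induction hypothesis gives $x_{\ell-1}\in K(u,x_i)\subseteq D_S$. So $x_{\ell-1}$ lies in every $D_S$, which proves the claim.

For a fixed $v\in A$ not adjacent to $u$, these penultimate vertices meet every chordless path from $v$ to $u$, and hence every path. They therefore form a separator. With Lemma 1, this settles all pairs that are not hard.

For hard pairs $u,v$ we use induction on the size of $A=ant(u,v)$. By Lemma 1, every other non-adjacent pair in $A$ has a smaller anterior set. Its core thus contains a separator, which by (A) can be taken inside $A$. The pair $u,v$ has a separator inside $S\cap A$ for each listed $S$. Hence each $D_S\cap A$ is convex. By Lemma 2, every minimal separator of $u$ and $v$ lies in every $D_S$, and so in $K(u,v)$. $\square$

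The next lemma shows that separators valid only in $M-U$ suffice to assemble a separator valid in $M$. For $U=\emptyset$ it is a variant of Lemma 7 of Claassen et al. (2013). Distances are measured in the skeleton.

**Lemma 4.** *Let $a,c$ be non-adjacent in a MAG $M$, let $A=ant(a,c)$, and let $U\subseteq V$. Suppose $C\subseteq A$ contains $a$, $c$, their predecessors, and every member of $A$ within distance 3 of $U$. Suppose also that every non-adjacent pair in $C\setminus U$, other than $\{a,c\}$, is separated in $M-U$ by a subset of $C\setminus U$. Then $C\setminus\{a,c\}$ separates $a$ and $c$ in $M$.*

*Proof.* By (B) we may assume $V=A$. Call the vertices outside $C$ *outer*. They have distance at least 4 from $U$.

Define a *link* to be a walk in $M-U$ between distinct $v,w\in C$, with $\{v,w\}\ne\{a,c\}$, such that

- its non-colliders are outer, and
- its colliders lie in $C$ and are anterior in $M-U$ to $v$ or $w$.

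The ends of a link are adjacent. Indeed, pass to a subwalk on which $v$ and $w$ occur only at the ends. It connects them in $M-U$ given $(C\cap ant_{M-U}(v,w))\setminus\{v,w\}$. By (A), no subset of $C\setminus U$ separates them there, so they are adjacent by hypothesis. Also, every vertex of a link is anterior to one of its ends, because a non-collider is anterior to a collider or an end.

Suppose the conclusion fails. Take a shortest walk $\omega$ from $a$ to $c$ whose colliders are in $C\setminus\{a,c\}$ and whose non-colliders are not. Then $a$ and $c$ occur only at its ends, its non-colliders are outer, and its colliders are distinct.

The walk has a collider. Otherwise its second vertex is outer, hence not a predecessor of $a$, and so receives an arrowhead. The rest of $\omega$ is then directed toward $c$, which gives $c$ an outer predecessor.

Cutting $\omega$ at all its colliders therefore divides it into single edges and links. (A piece with an outer vertex avoids $U$, since outer vertices have no neighbors in $U$.) Among all ways of cutting $\omega$ at some of its colliders into single edges and links, choose one with the fewest pieces. Let the ends of the pieces be $a=w_0,w_1,\dots,w_n=c$. Consecutive ones are adjacent in $M$.

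The path $w_0,\dots,w_n$ has a non-collider. Otherwise $a$ and $c$ would be adjacent in the augmented graph of $M[A]$, contrary to maximality. By symmetry, we may suppose that $w_i$ is a predecessor of $w_{i+1}$ for some $0<i<n$.

The piece of $\omega$ from $w_i$ to $w_{i+1}$ has an arrowhead at $w_i$, so it is not the edge between them. It is thus a link of length at least 2, and all its vertices are anterior to $w_{i+1}$. Its penultimate vertex $h$ is then a predecessor of $w_{i+1}$. So $h$ is a non-collider, and is outer.

Two things follow. First, $w_{i+1}\neq c$, because $c$ has no outer predecessor. Second, $w_{i-1}\notin U$, because $w_{i-1}$ is within distance 3 of $h$. Since $w_i$ is anterior to $w_{i+1}$ in $M-U$, the two pieces meeting at $w_i$ form a single link. This contradicts the choice of the cut. $\square$

Call $S\in L(a,c)$ a *true entry* if $S\subseteq ant(a,c)$ and $S$ separates $a$ and $c$ in $M$. The last lemma justifies the stopping rule.

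**Lemma 5.** *Let $M$ and $k$ be as in Theorem 1, and suppose S2 has ended with $r\ge2k+k^3|U|$. Let $G$ be a MAG on $V\setminus U$ that fits the lists and has all the adjacencies of $M-U$. Then every non-adjacent pair of $M$ has a true entry, and $G$ is equivalent to $M-U$.*

*Proof.* Call an anterior set $B$ of $M$ *settled* if each of its non-adjacent pairs has a true entry. A settled set has three properties.

(a) *The core of every split pair in $B$ is contained in $B$.* By Adjacency-Faithfulness such a pair is non-adjacent, so it has a listed set inside $B$. The claim follows by induction on the iterations of (1).

(b) *The set $B\setminus U$ is convex in $G$, and $G[B\setminus U]$ is equivalent to $M[B\setminus U]$.* Let $u,v\in B\setminus U$ be non-adjacent in $M$, with true entry $S$. Then $S\setminus U$ lies in $B\setminus U$. It separates $u$ and $v$ in $G$ because $G$ fits, and in $M-U$ by (B). So the two skeletons agree on $B\setminus U$, this set is convex in $G$, and Proposition 3 applies.

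(c) *For non-adjacent $u,v\in B\setminus U$, the core $K(u,v)$ contains a separator of the pair in $M-U$.* Every set listed for the pair contains a minimal separator in $G$. By (b) and Lemma 2, that separator lies in $B\setminus U$ and is a separator in $M[B\setminus U]$. Now apply Lemma 3 to $M[B\setminus U]$, and note that $B\setminus U$ is anterior in $M-U$.

We show that each non-adjacent pair $a,c$ has a true entry, by induction on the size of $A=ant(a,c)$. If the pair is not hard, Lemma 1 gives a separator in $A$ of size at most $k$. It was tested, and by the Markov condition it was listed.

If the pair is hard, $A\setminus\{a\}$ and $A\setminus\{c\}$ are settled by the induction hypothesis. Every pair in $A$ other than $\{a,c\}$ lies in one of them. Let $W$ consist of $pr(a)$, $pr(c)$ and the members of $A$ within distance 3 of $U$. A ball of radius 3 has at most $1+k+k(k-1)+k(k-1)^2\le k^3$ vertices, so $|W|\le r$.

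Put $C=cl_{ac}(W\cup\{a,c\})$. By (a), $C\subseteq A$. By (c) and Lemma 4, $C\setminus\{a,c\}$ separates $a$ and $c$ in $M$. This set was tested in the last pass of S2, so it is a true entry.

Thus $V$ is settled, and (b) gives the equivalence. $\square$

*Proof of Theorem 1.* Suppose the algorithm stops. By Adjacency-Faithfulness, $H$ contains the skeleton of $M$. Hence $\kappa\ge k$, and $G$ has all the adjacencies of $M-U$. Lemma 5 gives (i) and (ii), and in particular $\kappa=k$.

Let the oracle be faithful off $U^*$, with $|U^*|=\tau$, and put $r^*=2k+k^3\tau$. By Definition 1, $M-U^*$ fits the lists at all times. If the algorithm reaches $r=r^*$, Lemma 5 with $G=M-U^*$ shows that $H$ is the true skeleton. When S3 tries $U^*$, it supplies Proposition 3 with the skeleton and valid separators of $M-U^*$. The resulting MAG is equivalent to $M-U^*$ and so fits. The algorithm therefore stops with
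$$2k+k^3|U|\le r\le r^*,$$
which gives (iii).

At most $p^2$ passes of S2 split a new pair. In any other pass the cores can only shrink, so at most $p^3$ passes change them between two such events. There are thus polynomially many passes in all. Each makes at most $p^{r^*+O(1)}$ tests, and computing the cores costs a polynomial in $p$ per listed set. Each execution of S3 tries at most $p^\tau+1$ sets $U$, each again at polynomial cost per listed set. The total is $p^{r^*+\tau+O(1)}$. $\square$

Setting $U$ aside may discard some orientations that the distribution determines. These can be recovered. Call a MAG *admissible* if the distribution satisfies the Markov and Adjacency-Faithfulness conditions for it.

**Theorem 2 (Completeness).** *After CFCI+ has stopped, one can compute in time $2^{k^4\tau}p^{O(1)}$ a list of at most $2^{k^4\tau}$ PAGs that includes the PAG of every admissible MAG. If the independence relations form a compositional graphoid, as they do for every nonsingular Gaussian distribution, one can within the same bound list exactly the PAGs of the admissible MAGs.*

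*Proof.* Theorem 1 applies to every admissible MAG $N$. So $N$ has skeleton $H$, and $N-U$ is equivalent to $G$.

The FCI rules consult a separator for only one purpose (Zhang 2008). Given an unshielded triple or a discriminating path of $N$, which starts at $x$ and ends in $\langle q,b,y\rangle$, they ask whether $b$ is a collider on it. For any separator of $x$ and $y$, this holds exactly when $b$ is outside the separator. Every vertex of such a path is within distance 2 of $y$.

If the path avoids $U$, it is a path of the same kind in $N-U$. Any $S\in L(x,y)$ then answers the question, because $S\setminus U$ separates $x$ and $y$ in $G$, and hence in $N-U$.

Otherwise $y$ is within distance 2 of $U$. There are at most $|U|(k^2+1)k(k-1)\le k^4\tau$ triples $\langle q,b,y\rangle$ of this kind. Run the rules once for each assignment of answers to these triples, and keep the runs that yield a MAG with skeleton $H$. The assignment that is correct for $N$ yields the class of $N$.

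Every MAG with skeleton $H$ satisfies Adjacency-Faithfulness. A compositional graphoid satisfies the Markov condition for a MAG exactly when each non-adjacent pair $a,c$ is independent given $ant(a,c)\setminus\{a,c\}$ (Sadeghi and Lauritzen 2014). So $p^2$ further tests decide whether a candidate is admissible. $\square$

Because Theorem 1 allows arbitrary oracles, false judgments of independence between non-adjacent variables never make its output wrong. This gives a uniform guarantee from a margin on adjacent pairs alone.

**Corollary 1.** *Suppose a nonsingular centered Gaussian distribution is Markov to $M$, and every partial correlation of an adjacent pair has absolute value at least $\lambda\in(0,1]$. Declare independence when the sample partial correlation has absolute value below $\lambda/2$. There is an absolute constant $c_0$ such that, with $n\ge c_0\lambda^{-2}(p+\log(1/\delta))$ observations, conclusions (i) and (ii) of Theorem 1 hold with probability at least $1-\delta$.*

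*Proof.* Put $\eta=\lambda/10$. With the stated probability, the sample covariance satisfies $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$ (Vershynin 2018, Theorem 4.6.1). These bounds pass to principal submatrices and Schur complements. So every partial correlation is estimated to within $2\eta/(1-\eta)<\lambda/2$, and the sample oracle satisfies both conditions. $\square$

The running time and the size of $U$ are then governed by the defect of the sample oracle, which also counts near violations of Faithfulness.

## 4 A LOWER BOUND

For DAGs of bounded degree, CPC finds the skeleton with polynomially many tests however large the defect is. With latent variables no algorithm can do so.

**Theorem 3 (Cost of unfaithfulness).** *Let $m\ge1$ and $p=4m+2$. Suppose an algorithm finds the skeleton, with probability at least $2/3$, for every strictly positive discrete distribution that satisfies the Markov and Adjacency-Faithfulness conditions for a MAG with $p$ vertices, degree at most 6 and no undirected edges. Then on some such distribution it makes at least $2^m/3$ conditional independence queries in expectation. This holds even if the queries may concern sets of variables.*

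Since $\tau\le p$, no bound of the form $2^{o(\tau)}p^{O(1)}$ is possible.

*Proof.* **The graphs.** The vertices are $s_i,t_i$ for $0\le i\le m$, and $w_i^0,w_i^1$ for $1\le i\le m$. Call $i$ their *level*, and put $a=s_0$ and $c=t_0$. For $z\in\{0,1\}^m$, write $u_i=w_i^{z_i}$ and $v_i=w_i^{1-z_i}$. The graph $M_z$ has, for $1\le i\le m$, the edges
$$s_{i-1}\leftrightarrow s_i\to t_{i-1},\qquad t_{i-1}\leftrightarrow t_i\to s_{i-1},$$
$$s_i\leftarrow u_i\to t_i,\qquad s_i\leftrightarrow v_i\leftrightarrow t_i,\qquad u_i\to v_i .$$
The graph $M_z^+$ has in addition $a\leftrightarrow c$. These graphs are ancestral and have degree at most 6. The skeleton of $M_z$ does not depend on $z$.

They are also maximal. By Proposition 1, it suffices to exclude a path of length at least 2 whose interior vertices are all colliders and ancestors of its ends. Such an interior vertex has both a child and an arrowhead, and consecutive ones are joined by bidirected edges. So, up to symmetry, the interior is a segment $s_i,\dots,s_j$ with $1\le i\le j$. Each end is $s_{i-1}$ or has level at least $i$. None of these is a proper descendant of $s_i$, a contradiction.

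**The distributions.** We use independent products and parity constructions, as in Geiger and Pearl (1993). A *component* places a random sign $\pm1$ on each of certain vertices. Components are mutually independent, and each variable is the tuple of its signs. Conditional mutual information adds over components, so an independence holds exactly when it holds in every component.

A *noise* is a fresh sign with mean $1/2$. The *parity component* on $W$ has signs that are uniform subject to their product being a noise. We use three kinds of component, all strictly positive.

1. For each edge of the skeleton of $M_z$, take the parity component on its two ends.

2. Take a *blocking component* for each pair $(i,B)$, where $B$ is $\{s_{i+1}\}$ or $\{t_{i+1}\}$ with $0\le i<m$, or is $\{w_i^0,w_i^1\}$ with $1\le i\le m$. Draw a uniform sign $\beta$ and noises $\xi,\xi'$, and put $\sigma=\beta\xi$ and $\theta=\beta\xi'$. The signs on $s_0,\dots,s_i$ are uniform with product $\sigma$. Those on $t_0,\dots,t_i$ are uniform with product $\theta$. Each member of $B$ receives an independent draw from the conditional law of $\beta$ given $(\sigma,\theta)$.

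3. For each $y\in\{0,1\}^m$, take the parity component $R_y$ on
$$W_y=\{s_0,\dots,s_m,\ t_0,\dots,t_m,\ w_1^{y_1},\dots,w_m^{y_m}\}.$$

Let $P^+$ be the product of all these components. Let $P_z$ be the same product with $R_z$ replaced by independent uniform signs.

**The Markov condition.** A component is Markov to one of our graphs if each vertex can compute its sign from its parents' signs, private randomness, and independent sources shared along its bidirected edges (Richardson and Spirtes 2002, Section 6).

If a set $Q$ is connected by bidirected edges, its vertices can *mask* their signs. They share uniform signs along a spanning tree, and each multiplies its own sign by those on its tree edges. The result is uniform subject to having the same product as before.

Components of the first kind are clearly Markov to every $M_z$.

For a blocking component with $B=\{s_{i+1}\}$, share $\beta$ along $s_i\leftrightarrow s_{i+1}$ and let $s_{i+1}$ display it. Then $s_i$ computes $\sigma$, and $t_i$ computes $\theta$ from its parent $s_{i+1}$. The lower vertices of each chain start with $+1$, and both chains are masked. The case $B=\{t_{i+1}\}$ is symmetric.

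For $B=\{u_i,v_i\}$, let $u_i$ display $\beta$. Share $\xi$ along $s_i\leftrightarrow v_i$ and $\xi'$ along $t_i\leftrightarrow v_i$. Then $s_i$ and $t_i$ can compute $\sigma$ and $\theta$, while $v_i$ knows both and can make its draw. The chains are masked as before.

If $y\ne z$, then $W_y$ contains some $v_i$, so $Q=W_y\setminus\{u_1,\dots,u_m\}$ is connected by bidirected edges of $M_z$. Each $u_i\in W_y$ displays a uniform sign, which $s_i$ copies. The vertex $a$ starts with a noise, the rest of $Q$ start with $+1$, and $Q$ is masked. This generates $R_y$. For $y=z$ the same construction works in $M_z^+$, using $a\leftrightarrow c$.

Hence $P_z$ is Markov to $M_z$, and $P^+$ is Markov to $M_z^+$.

**Adjacency-Faithfulness.** The first kind of component secures this for all edges except $a\leftrightarrow c$. It remains to show that $a$ and $c$ are dependent under $P^+$ given any $S$. Let $i\ge0$ be largest such that $S$ contains $s_1,t_1,\dots,s_i,t_i$.

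- If $i<m$, then $S$ omits $s_{i+1}$ or $t_{i+1}$, and the corresponding blocking component gives dependence.
- If $i=m$ and $S$ omits both $w_j^0$ and $w_j^1$ for some $j$, their blocking component gives dependence.
- Otherwise $S\cup\{a,c\}$ contains some $W_y$, and $R_y$ gives dependence.

**The count.** A query is answered differently by $P^+$ and $P_z$ only if $R_z$ is the sole component of $P^+$ in which the independence fails. So each query distinguishes $P^+$ from at most one $P_z$.

The correct skeletons for $P^+$ and $P_z$ differ, and runs with the same random choices agree until a distinguishing query is made. For each $z$, the run on $P^+$ must therefore make such a query with probability at least $1/3$. Summing over $z$ gives the bound. $\square$

## 5 CONCLUSION

Conservative inference extends to latent confounding and selection bias. CFCI+ is correct under Adjacency-Faithfulness, agrees with FCI under Faithfulness, and sets aside no more variables than are needed to account for the failures of Faithfulness. It is polynomial for bounded degree and defect, and for Gaussian distributions it can be made complete. Theorem 3 shows how this setting differs from that of CPC. Adjacency-Faithfulness still determines the adjacencies, but it no longer makes them easy to find.

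Three questions remain open. For fixed degree, our bounds leave a gap between $2^{\Omega(\tau)}$ and $p^{O(\tau+1)}$. Outside compositional graphoids, the list in Theorem 2 contains every admissible class but may contain others. Finally, the algorithm was designed for proof and has not been tested on data. A practical version would have to choose the sets $W$ more sparingly and cope with weak long-range dependence, which can make the sample defect large.
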